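# A short proof of stable STLCT phase retrieval in Gaussian shift-invariant spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Wu and Xian recently proved three theorems on recovering a signal in the Gaussian shift-invariant space $V_\beta^\infty(\varphi)$ from the magnitude of its short-time linear canonical transform (STLCT): a reconstruction formula, a stability estimate under an anchor-point condition, and an error bound for an algorithm that uses finitely many noisy samples. We give a short, self-contained proof of all three. The reconstruction formula is checked term by term, without Riesz bases or biorthogonal expansions. A single phase propagation lemma, with no case distinctions, gives both the stability estimate and the error bound. Poisson summation controls the discretization. No hypothesis is added, and the final constants are slightly smaller.

## 1. Introduction

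In phase retrieval one observes the moduli of linear measurements of a function and tries to recover the function up to a unimodular factor. The survey [6] describes the applications and the basic questions of uniqueness and stability. A much studied instance is the Gabor transform
$$\mathcal V_\varphi f(x,w)=\int_{\mathbb R}f(t)\varphi(t-x)e^{-2\pi iwt}\,dt,\qquad \varphi(t)=e^{-t^2/(2\sigma^2)},\quad\sigma>0 .$$
Its modulus determines $f\in L^2(\mathbb R)$ up to such a factor. Uniform stability is impossible in infinite dimensions [2], so quantitative results need assumptions on the signal.

A convenient signal model is the Gaussian shift-invariant space
$$V_\beta^\infty(\varphi)=\Big\{\sum_{j\in\mathbb Z}c_j\varphi(\cdot-\beta j):c\in\ell^\infty(\mathbb Z)\Big\},\qquad\beta>0 .$$
Gröchenig [5] studied phaseless point samples of such signals, and Grohs and Liehr [7] studied lattice samples of $|\mathcal V_\varphi f|$. In [8], Grohs and Liehr reconstructed $f$ explicitly from $|\mathcal V_\varphi f|$ on $\frac\beta2\mathbb Z\times\mathbb R$. They also proved stability when $|f|$ is bounded below along a chain of anchor points, and analysed an algorithm for finitely many noisy samples.

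The STLCT replaces the Fourier kernel by that of a linear canonical transform; see [4] for uniqueness results. Cheng, Wu and Xian extended the three results of [8] to this transform and improved their dependence on the size of the signal and on the anchor values [3, Theorems 3.3, 4.2 and 5.4]. We know of no other proof of these theorems.

The aim of this paper is to prove all three by a shorter route, see Theorems 3.2, 4.1 and 5.2. As in [3, 8], we first recover the products $f(p+\xi)\overline{f(p)}$ and then propagate phases. The argument is simpler in three places.

1. *Reconstruction.* The proofs in [3, 8] use a Riesz basis, its dual generator, a biorthogonal expansion extended to bounded coefficients, and an identity expressing the expansion coefficients through the data. We write both sides of the formula as sums over $c_j\overline{c_k}$. The terms agree by the very definition of the reconstruction kernel.
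2. *Phase propagation.* In [3], stability needs a local theorem and separate treatments of small and large perturbations. The propagation is then repeated for the algorithm. We use one lemma for both. For stability we apply it with the roles exchanged: the competitor $g$ is the unknown, and $f$ supplies the perturbed data. No lower bound on $g$ is then needed.
3. *Discretization.* In [3], the squared magnitude is continued to an entire function and estimated in a strip, so that a quadrature theorem from [13] applies. We already know its Fourier transform from the first step, so Poisson summation gives the quadrature error directly.

The three statements and the algorithm are due to [3, 8], and several of our ingredients are also known. The double series (A.1) appears for the Gabor transform in [7, Lemma 3.5], and in another form in [3, Lemma 5.2], where it serves the quadrature estimate. The expansion of products of Gaussian series is in [5, Lemma 3] and [8, Proposition 3.3]. Phase propagation is a standard device [1, 8, 9]. Inequality (4.3) goes back to Massera and Schäffer [10] and is also used in [3]. Reading quadrature error as aliasing is classical [13]; see [11] for aliasing in spectrogram inversion. We prove everything we use, apart from textbook Fourier analysis.

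Section 2 fixes notation. Sections 3, 4 and 5 treat uniqueness, stability and reconstruction from noisy samples. The supporting computations are in Appendix A.

## 2. Preliminaries

### 2.1. Time-frequency transforms

Write $\widehat f(w)=\mathcal Ff(w)=\int f(t)e^{-2\pi iwt}dt$ and $T_xf=f(\cdot-x)$, and let $\mathbb T$ be the unit circle. We use Poisson's formula in the following form [12, Chapter VII]. If $W$ is continuous and both $W$ and $\widehat W$ are $O((1+|t|)^{-2})$, then
$$h\sum_{k\in\mathbb Z}W(hk)=\sum_{\ell\in\mathbb Z}\widehat W(\ell/h),\qquad h>0.\tag{2.1}$$

As in [3], let $\mathbf A=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ be a real matrix with determinant one and $b>0$. The entry $c$ will not appear again, and we reuse the letter for coefficient sequences. With the window $\check\varphi(t)=e^{i\pi at^2/b}\varphi(t)$, the STLCT of a bounded function $f$ is
$$S^{\mathbf A}_{\check\varphi}f(x,u)=\frac1{\sqrt{ib}}\int_{\mathbb R}f(t)\,\overline{\check\varphi(t-x)}\,e^{\frac{i\pi}b(at^2-2ut+du^2)}\,dt .$$
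Put $M_f=|S^{\mathbf A}_{\check\varphi}f|^2$. The two chirps cancel to second order in $t$, leaving $e^{-2\pi it(u-ax)/b}$ times a unimodular factor independent of $t$. Hence
$$b\,M_f(x,ax+bw)=|\mathcal V_\varphi f(x,w)|^2.\tag{2.2}$$

### 2.2. Gaussians and their shifts

Throughout, $x_n=\beta n/2$ and $\psi=\varphi^2$. We have
$$\widehat\varphi(w)=\sigma\sqrt{2\pi}\,e^{-2\pi^2\sigma^2w^2},\qquad \widehat\psi(w)=\sigma\sqrt\pi\,e^{-\pi^2\sigma^2w^2},\qquad (\widehat\psi\,)^2=\sigma\sqrt{\pi/2}\;\widehat\varphi,\tag{2.3}$$
and the parallelogram law gives
$$\varphi(y+z)\varphi(y-z)=\psi(y)\psi(z).\tag{2.4}$$

An interval of length $l$ contains at most $1+2l/\beta$ of the points $x_n$. Apply this to the superlevel sets of an even function $\Phi\ge0$ that decreases on $[0,\infty)$. Integrating over the levels gives
$$\sum_n\Phi(y-x_n)\le\Phi(0)+\frac2\beta\int_{\mathbb R}\Phi .\tag{2.5}$$
Since $(j,k)\mapsto(j+k,j-k)$ is injective, it follows that for all $y,z\in\mathbb R$,
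$$\sigma\sqrt{\frac\pi2}\sum_{j,k}\varphi(y-x_{j+k})\varphi(z-x_{j-k})\le Q:=\sigma\sqrt{\frac\pi2}\Big(1+\frac{2\sqrt{2\pi}\,\sigma}\beta\Big)^2.\tag{2.6}$$
These bounds, together with $\psi\le\varphi$, justify the interchanges of sums and integrals below.

### 2.3. The reconstruction kernel

By (2.1),
$$\Theta(w):=\sum_n\varphi(x_n)e^{-2\pi ix_nw}=\frac2\beta\sum_\ell\widehat\varphi\Big(w+\frac{2\ell}\beta\Big)>0.\tag{2.7}$$
This is the theta function $\vartheta_3(\frac\beta2\pi w,e^{-\beta^2/(8\sigma^2)})$ of [3]. It is smooth, even and periodic, so
$$\Lambda(w):=\frac{e^{-\pi^2\sigma^2w^2}}{\Theta(w)}\qquad\text{and}\qquad\lambda:=\mathcal F^{-1}\Lambda$$
are real, even Schwartz functions. By definition, $\sigma\sqrt\pi\,\Theta\Lambda=\widehat\psi$. Taking inverse Fourier transforms and translating by $x_\ell$, we get
$$\sigma\sqrt\pi\sum_n\varphi(x_n-x_\ell)\,\lambda(y-x_n)=\psi(y-x_\ell),\qquad y\in\mathbb R,\ \ell\in\mathbb Z.\tag{2.8}$$
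Following [3], we set
$$\widetilde{\varphi_\xi}=\sqrt2\,e^{\xi^2/(4\sigma^2)}\,T_{\xi/2}\lambda,\qquad C(\sigma,\beta)=\sup_{y\in\mathbb R}\sum_n|\lambda(y-x_n)|<\infty.\tag{2.9}$$
In [3, 8] the function $\widetilde{\varphi_\xi}$ arises as a dual generator. Our proofs do not use this interpretation, but we verify it in Appendix A.3.

## 3. Uniqueness of STLCT phase retrieval

The measurements enter through the integrals
$$m_f(x,\xi)=\int_{\mathbb R}M_f(x,u)\,e^{2\pi i\xi(u-ax)/b}\,du,\tag{3.1}$$
which have a closed form.

**Lemma 3.1.** *Let $f=\sum_jc_j\varphi(\cdot-\beta j)$ with $c\in\ell^\infty(\mathbb Z)$. For all real $x,\xi,w$,*
$$m_f(x,\xi)=\sigma\sqrt{\frac\pi2}\;e^{-\xi^2/(4\sigma^2)}\sum_{j,k}c_j\overline{c_k}\,\varphi(x-x_{j+k})\,\psi\big(\tfrac\xi2-x_{j-k}\big),\tag{3.2}$$
*and*
$$b\,M_f(x,ax+bw)\le Q\|c\|_\infty^2\,\widehat\varphi(w),\qquad |m_f(x,\xi)|\le Q\|c\|_\infty^2\,e^{-\xi^2/(4\sigma^2)}.\tag{3.3}$$

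The proof consists of three applications of (2.4), see Appendix A.1.

**Theorem 3.2** (cf. [3, Theorem 3.3]). *For $f\in V_\beta^\infty(\varphi)$ and all $p,\xi\in\mathbb R$,*
$$f(p+\xi)\overline{f(p)}=\sum_n m_f(x_n,\xi)\,T_{x_n}\widetilde{\varphi_\xi}(p+\xi),\tag{3.4}$$
*with absolute convergence. Hence the values of $|S^{\mathbf A}_{\check\varphi}f|$ on $\frac\beta2\mathbb Z\times\mathbb R$ determine $f$ up to a unimodular constant. Explicitly,*
$$|f(p)|^2=\sum_n\Big(\int_{\mathbb R}M_f(x_n,u)\,du\Big)T_{x_n}\widetilde{\varphi_0}(p),$$
*and if $f(p)\neq0$, then with $\tau=f(p)/|f(p)|$,*
$$f(p+\xi)=\frac\tau{|f(p)|}\sum_ne^{-\pi ia\beta n\xi/b}\Big(\int_{\mathbb R}M_f(x_n,u)e^{2\pi i\xi u/b}\,du\Big)T_{x_n}\widetilde{\varphi_\xi}(p+\xi).$$

*Proof.* Put $y=p+\xi/2$, so that $T_{x_n}\widetilde{\varphi_\xi}(p+\xi)=\sqrt2e^{\xi^2/(4\sigma^2)}\lambda(y-x_n)$. Insert (3.2) into the right side of (3.4). The resulting triple series converges absolutely by (2.6) and (2.9). Summing over $n$ by (2.8) and then using (2.4), we obtain
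$$\sum_{j,k}c_j\overline{c_k}\,\psi(y-x_{j+k})\,\psi\big(\tfrac\xi2-x_{j-k}\big)=\sum_{j,k}c_j\overline{c_k}\,\varphi(p+\xi-\beta j)\,\varphi(p-\beta k)=f(p+\xi)\overline{f(p)}.$$
This proves (3.4). Setting $\xi=0$ gives $|f(p)|^2$, and division by $\overline{f(p)}$ gives the last formula. ∎

## 4. Stability of STLCT phase retrieval

Following [3, 8], we say that $f$ satisfies **Condition (P)** at $p_1<\dots<p_J$, $J\ge2$, with bound $\gamma>0$ if $|f(p_j)|\ge\gamma$ for all $j$. Measurements are compared in the norm
$$\|M\|_{\frac\beta2,\infty}=\sup_n\|M(x_n,\cdot)\|_{L^1(\mathbb R)}.$$
For any such chain of points we write $\xi_j=p_{j+1}-p_j$ and $\mu=\lceil J/2\rceil$.

**Theorem 4.1** (cf. [3, Theorem 4.2]). *Let $f\in V_\beta^\infty(\varphi)$ satisfy Condition (P). Put $r=\max_j\xi_j$ and $I=[p_1-r,p_J+r]$. Then every $g\in V_\beta^\infty(\varphi)$ satisfies*
$$\min_{\tau\in\mathbb T}\|f-\tau g\|_{L^\infty(I)}\le\sqrt2\,C(\sigma,\beta)\,e^{r^2/(4\sigma^2)}\Big(\frac1\gamma+\frac{(J+1)\|g\|_{L^\infty(I)}}{\gamma^2}\Big)\|M_f-M_g\|_{\frac\beta2,\infty}.\tag{4.1}$$

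**Remark** (Comparison with [3]). Since $J+2\le4\lceil J/2\rceil$, the bracket in (4.1) is at most
$$4\Big\lceil\frac J2\Big\rceil\frac{\max\{1,\|f\|_{L^\infty(I)}+\|g\|_{L^\infty(I)}\}}{\min\{\gamma,\gamma^2\}}.$$
This gives [3, Theorem 4.2] with $4$ in place of $16/3$.

The following lemma concerns arbitrary functions, and it will be used again in Section 5. Its hypothesis (iii) may be met either by the data $G_j$ or by the unknown $F$.

**Lemma 4.2.** *Let $p_1<\dots<p_J$ have gaps $\xi_j\le r$, and let $\gamma>0$ and $E\ge0$. Suppose that $F:\mathbb R\to\mathbb C$, $G_1,\dots,G_J:[-r,r]\to\mathbb C$ and $\omega_1,\dots,\omega_J\in\mathbb T$ satisfy*

- (i) $|G_j(\xi)-F(p_j+\xi)\overline{F(p_j)}|\le E$ *for all $j$ and $|\xi|\le r$;*
- (ii) $A_j:=G_j(0)$ *is real and* $A_j\ge\gamma^2$ *for all $j$;*
- (iii) $\max\{|G_j(\xi_j)|,\,|F(p_{j+1})F(p_j)|\}\ge\gamma^2$ *for $j<J$;*
- (iv) $G_j(\xi_j)=|G_j(\xi_j)|\,\omega_{j+1}\overline{\omega_j}$ *for $j<J$.*

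*Then there is $\tau\in\mathbb T$ such that, for all $j$ and $|\xi|\le r$,*
$$\Big|F(p_j+\xi)-\tau\omega_j\frac{G_j(\xi)}{\sqrt{A_j}}\Big|\le\frac E\gamma+\big(2|j-\mu|+1\big)\frac E{\gamma^2}\,|F(p_j+\xi)|.\tag{4.2}$$

*Proof.* If $z=|z|v$ and $z'=|z'|v'$ with $v,v'\in\mathbb T$, then $|z|(v-v')=z-z'+(|z'|-|z|)v'$. By the triangle inequality and symmetry,
$$\max\{|z|,|z'|\}\,|v-v'|\le2|z-z'|.\tag{4.3}$$
Choose $\tau_j\in\mathbb T$ with $F(p_j)=|F(p_j)|\,\tau_j\omega_j$, and apply (4.3) to $z=F(p_{j+1})\overline{F(p_j)}$ and $z'=G_j(\xi_j)$. By (i), (iii) and (iv),
$$|\tau_{j+1}-\tau_j|\le2E/\gamma^2 .$$

Set $\tau=\tau_\mu$ and $z_j=\tau\omega_j\overline{F(p_j)}/\sqrt{A_j}$, so that $z_j=|z_j|\,\tau\overline{\tau_j}$. By (ii) and the case $\xi=0$ of (i), we have $\big||z_j|-1\big|\le\big||z_j|^2-1\big|\le E/\gamma^2$. Therefore
$$|z_j-1|\le\big||z_j|-1\big|+|\tau_\mu-\tau_j|\le\big(2|j-\mu|+1\big)E/\gamma^2 .$$
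Finally, (i) and (ii) show that $\tau\omega_jG_j(\xi)/\sqrt{A_j}$ is within $E/\gamma$ of $z_jF(p_j+\xi)$. This gives (4.2). ∎

*Proof of Theorem 4.1.* We apply Lemma 4.2 with
$$F=g,\qquad G_j(\xi)=f(p_j+\xi)\overline{f(p_j)},\qquad\omega_j=\frac{f(p_j)}{|f(p_j)|}.$$
Hypothesis (iv) is immediate, and (ii) and (iii) follow from Condition (P). Since $|m_f(x_n,\xi)-m_g(x_n,\xi)|\le\|M_f-M_g\|_{\frac\beta2,\infty}$, formulas (3.4) and (2.9) give (i) with
$$E=\sqrt2\,C(\sigma,\beta)\,e^{r^2/(4\sigma^2)}\|M_f-M_g\|_{\frac\beta2,\infty}.$$
Here $\omega_jG_j(\xi)/\sqrt{A_j}=f(p_j+\xi)$. The intervals $[p_j-r,p_j+r]$ have union $I$, and $2|j-\mu|\le J$. Thus (4.2) yields (4.1). ∎

## 5. Robust reconstruction from finitely many noisy samples

### 5.1. The reconstruction algorithm

Let $f=\sum_jc_j\varphi(\cdot-\beta j)\in V_\beta^\infty(\varphi)$, $N,H\in\mathbb N$ and $h>0$. The data are
$$Y_{n,k}=M_f(x_n,hk)+\eta_{n,k},\qquad|n|\le N,\ |k|\le H.$$
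The noise $\eta$ is real and is measured by $\|\eta\|_\infty=\max_n\sum_k|\eta_{n,k}|$. The discrete versions of (3.1) and (3.4) are
$$\widetilde m_n(\xi)=h\sum_{|k|\le H}Y_{n,k}\,e^{2\pi i\xi(hk-ax_n)/b},\qquad G(p,\xi)=\sum_{|n|\le N}\widetilde m_n(\xi)\,T_{x_n}\widetilde{\varphi_\xi}(p+\xi).\tag{5.1}$$
The function $G(\cdot,0)$ is real, and it is the anchor detector of [3]. In this notation, Algorithm 1 of [3] reads as follows.

**Algorithm 1.** The input consists of $Y$ and parameters $r,s,\widetilde\gamma>0$.

1. Select $-s=p_1<\dots<p_J=s$ such that $A_j:=G(p_j,0)\ge\widetilde\gamma$, $p_{j+1}-p_j\le r$ and $p_{j+2}-p_j\ge r$ for all admissible indices.
2. Put $R_j(\xi)=G(p_j,\xi)/\sqrt{A_j}$. For $j<J$, put $\rho_j=R_j(\xi_j)/|R_j(\xi_j)|$.
3. Define $\omega_1,\dots,\omega_J$ by $\omega_\mu=1$ and $\omega_{j+1}=\rho_j\omega_j$.
4. Output $\mathcal R(t)=\omega_jR_j(t-p_j)$ for $t\in[p_j,p_{j+1}]$. At a shared endpoint, use the index closer to $\mu$.

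### 5.2. The discretization error

As in [3], let $K,\nu>0$ be any constants with $|\lambda(t)|\le Ke^{-\nu|t|}$. Such constants always exist, see Appendix A.3. With $K_r=\sqrt2Ke^{r^2/(4\sigma^2)}$ and $Q$ from (2.6), put
$$D_1=\frac4{\nu\beta}K_rQ,\qquad D_4=\Big(2+\frac4{\nu\beta}\Big)K_r,\qquad D_3=QD_4,\qquad D_2=2e^{1+r/\sigma}D_3.\tag{5.2}$$
These are exactly the constants $D_1,\dots,D_4$ of [3].

**Proposition 5.1.** *Suppose that $U:=hH-|a|x_N\ge0$. For $|p|\le s$ and $|\xi|\le r$,*
$$\big|G(p,\xi)-f(p+\xi)\overline{f(p)}\big|\le\|c\|_\infty^2\Big(D_1e^{-\nu(x_N-s-r/2)}+\frac{D_2}{e^{b/(\sigma h)}-1}+D_3e^{-2\pi^2\sigma^2U^2/b^2}\Big)+D_4h\|\eta\|_\infty.\tag{5.3}$$

The four terms come from truncation in $n$, aliasing, truncation in $k$, and noise. Appendix A.2 derives them from the two Gaussian bounds (3.3).

### 5.3. Robustness of the algorithm

**Theorem 5.2** (cf. [3, Theorem 5.4]). *Let $f\ne0$, $0<r\le2s$, $\gamma>0$ and $0<\varepsilon\le\gamma^2$. Put $I=[-s,s]$ and $B=16s\|c\|_\infty^2/(r\varepsilon)$. Assume that*
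$$\begin{aligned}
N&\ge\frac2\beta\Big(s+\frac r2\Big)+\frac2{\nu\beta}\log(BD_1),&\qquad\frac1h&\ge\frac\sigma b\log(BD_2+1),\\
H&\ge\frac{|a|\beta N}{2h}+\frac b{\sqrt2\,\pi\sigma h}\sqrt{\log_+(BD_3)},&\qquad\|\eta\|_\infty&\le\frac{r\varepsilon}{16shD_4},
\end{aligned}\tag{5.4}$$
*where $\log_+=\max\{\log,0\}$. Let $p_1,\dots,p_J$ be any points selected by Algorithm 1 with $\widetilde\gamma=\frac32\gamma^2$. Then:*

1. *$f$ satisfies Condition (P) at these points with bound $\gamma$.*
2. *All $\rho_j$ are well defined, and*
$$\min_{\tau\in\mathbb T}\|f-\tau\mathcal R\|_{L^\infty(I)}\le\frac{2\varepsilon\|f\|_{L^\infty(I)}}{\gamma^2}\le2\varepsilon\,\frac{\max\{1,\|f\|_{L^\infty(I)}\}}{\min\{\gamma,\gamma^2\}}.\tag{5.5}$$

*Proof.* The conditions (5.4) ensure that $U\ge0$ and that each of the four terms in (5.3) is at most $r\varepsilon/(16s)$. So hypothesis (i) of Lemma 4.2 holds with
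$$F=f,\qquad G_j=G(p_j,\cdot),\qquad E=\frac{r\varepsilon}{4s}\le\frac\varepsilon2\le\frac{\gamma^2}2 .$$
Hence $|f(p_j)|^2\ge A_j-E\ge\gamma^2$, which is the first assertion. It follows that $|G_j(\xi_j)|\ge\gamma^2-E>0$, so $\rho_j$ is defined. Hypothesis (ii) holds by Step 1, (iii) by Condition (P), and (iv) by Step 3.

The spacing rule in Step 1 gives $(\mu-1)r\le p_{2\mu-1}-p_1\le2s$, and so $2(\mu-1)E\le\varepsilon$. The output uses only the indices $1\le j\le J-1$, for which $|j-\mu|\le\mu-1$. Therefore (4.2) gives
$$\|f-\tau\mathcal R\|_{L^\infty(I)}\le\frac\varepsilon{2\gamma}+\frac{3\varepsilon}{2\gamma^2}\|f\|_{L^\infty(I)}.$$
Since $\gamma\le\|f\|_{L^\infty(I)}$, this implies (5.5). ∎

**Remark** (Comparison with [3]). Theorem 5.4 of [3] assumes (5.4) with the first terms in the bounds for $N$ and $H$ rounded up. It also assumes $\varepsilon\le\gamma^3/\|f\|_{L^\infty(I)}$. Its error bound is the right side of (5.5) with $11/4$ in place of $2$. It is therefore contained in Theorem 5.2.

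## Appendix A. Proofs of auxiliary results

### A.1. Proof of Lemma 3.1

By (2.4), $\varphi(t-\beta j)\varphi(t-x)=\psi(t-\frac x2-x_j)\,\psi(\frac x2-x_j)$. Hence
$$\mathcal V_\varphi f(x,w)=e^{-\pi ixw}\,\widehat\psi(w)\sum_jc_j\,\psi\big(\tfrac x2-x_j\big)e^{-2\pi ix_jw}.$$
Take the squared modulus and use $\psi(\frac x2-x_j)\psi(\frac x2-x_k)=\varphi(x-x_{j+k})\varphi(x_{j-k})$. By (2.2) and (2.3),
$$b\,M_f(x,ax+bw)=\sigma\sqrt{\frac\pi2}\;\widehat\varphi(w)\sum_{j,k}c_j\overline{c_k}\,\varphi(x-x_{j+k})\,\varphi(x_{j-k})\,e^{-2\pi ix_{j-k}w}.\tag{A.1}$$
The substitution $u=ax+bw$ in (3.1) shows that $m_f(x,\cdot)$ is the inverse Fourier transform of (A.1) in $w$. This transform sends $\widehat\varphi(w)e^{-2\pi ix_{j-k}w}$ to $\varphi(\xi-x_{j-k})$. A third use of (2.4) gives
$$\varphi(x_{j-k})\,\varphi(\xi-x_{j-k})=e^{-\xi^2/(4\sigma^2)}\,\psi\big(\tfrac\xi2-x_{j-k}\big),$$
which proves (3.2). The bounds (3.3) follow by applying (2.6) to (A.1) and (3.2). ∎

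### A.2. Proof of Proposition 5.1

Write $Q_c=Q\|c\|_\infty^2$. Fix $|n|\le N$ and let $W(u)=M_f(x_n,u)e^{2\pi i\xi(u-ax_n)/b}$. Then
$$\widehat W(0)=m_f(x_n,\xi),\qquad|\widehat W(v)|=|m_f(x_n,\xi-bv)| .$$
By (3.3), both $W$ and $\widehat W$ have Gaussian decay. Poisson's formula (2.1) and the inequality $t^2/4\ge|t|-1$ give
$$\Big|h\sum_{k\in\mathbb Z}W(hk)-m_f(x_n,\xi)\Big|\le Q_c\sum_{\ell\ne0}e^{-(\xi-\ell b/h)^2/(4\sigma^2)}\le\frac{2e^{1+r/\sigma}\,Q_c}{e^{b/(\sigma h)}-1}.\tag{A.2}$$
If $|k|=H+l$ with $l\ge1$, then $(hk-ax_n)^2\ge(U+hl)^2\ge U^2+(hl)^2$. Using (3.3) and $\int\widehat\varphi=1$, we get
$$h\sum_{|k|>H}|W(hk)|\le Q_c\,e^{-2\pi^2\sigma^2U^2/b^2}\,\frac{2h}b\sum_{l\ge1}\widehat\varphi\Big(\frac{hl}b\Big)\le Q_c\,e^{-2\pi^2\sigma^2U^2/b^2}.\tag{A.3}$$
Thus $|\widetilde m_n(\xi)-m_f(x_n,\xi)|$ is at most $h\|\eta\|_\infty$ plus the right sides of (A.2) and (A.3).

Now subtract (3.4) from the definition of $G$ in (5.1). With $y=p+\xi/2$, the weights satisfy
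$$|T_{x_n}\widetilde{\varphi_\xi}(p+\xi)|\le K_re^{-\nu|y-x_n|}.$$
By (2.5), these bounds sum to at most $D_4$. So the indices $|n|\le N$ contribute at most the last three terms of (5.3). Since $|m_f|\le Q_c$ and $|y|\le s+r/2$, the indices $|n|>N$ contribute at most
$$2Q_cK_r\,e^{\nu(s+r/2)}\sum_{n>N}e^{-\nu x_n}\le\frac4{\nu\beta}\,Q_cK_r\,e^{-\nu(x_N-s-r/2)},$$
which is the first term. ∎

### A.3. Two remarks on the kernel

The following facts are known from [8, Section 2]. They are included only to match our notation and hypotheses with those of [3].

*The function $\widetilde{\varphi_\xi}$ is the dual generator of $\varphi_\xi=\varphi\,T_\xi\varphi$ for the step $\beta/2$.* This means that it is an $\ell^2$-combination of the shifts $T_{x_n}\varphi_\xi$ and that $\langle\widetilde{\varphi_\xi},T_{x_n}\varphi_\xi\rangle=\delta_{n,0}$. By (2.4), $\varphi_\xi=e^{-\xi^2/(4\sigma^2)}T_{\xi/2}\psi$. The first property follows by expanding $1/\Theta$ in its absolutely convergent Fourier series. For the second, Plancherel's theorem, (2.3) and (2.7) give
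$$\langle\widetilde{\varphi_\xi},T_{x_n}\varphi_\xi\rangle=\int_{\mathbb R}\frac{\widehat\varphi(w)}{\Theta(w)}e^{2\pi ix_nw}\,dw=\frac\beta2\int_0^{2/\beta}e^{2\pi ix_nw}\,dw=\delta_{n,0}.$$

*The constants $K,\nu$ exist for all $\sigma,\beta>0$.* The function $\Theta$ is entire, periodic and free of real zeros. So $1/\Theta$ is holomorphic and bounded on some strip $|\operatorname{Im}w|\le\nu/(2\pi)$. Moving the line of integration in $\lambda=\mathcal F^{-1}\Lambda$ to $\operatorname{Im}w=\pm\nu/(2\pi)$ gives $|\lambda(t)|\le Ke^{-\nu|t|}$.
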